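# Fixed confidence community mode estimation under a comparison budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pai, Karamchandani and Nair showed that the largest community of a population can be identified from far fewer samples if the learner recognizes repeated individuals. Recognition comes from comparing samples, and these comparisons are free in their model. We determine how much of the gain survives when only $r$ noiseless pairwise comparisons are allowed per sample. For every population with a unique largest community and every error probability $\delta<1/2$, we prove a lower bound on the expected sample size of all adaptive algorithms. For every $r>0$, one algorithm attains this bound, including its constant, on each fixed population as $\delta\downarrow0$. The known identityless and identity-based lower bounds are the two endpoints of the resulting curve. The second endpoint is out of reach unless $r\ge d_2(d_2+1)/(2N)$, where $d_2$ is the second largest community size and $N$ is the population size. The main tool is a lower bound on ratios of chromatic polynomial values in terms of Kempe chains.

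## 1. Introduction

Many sequential surveys rely on noticing that an individual has been sampled twice. When individuals carry no readable identifier, this takes work. In wildlife monitoring, for example, a person may have to inspect two photographs and decide whether they show the same animal, and effort is measured by the number of pairs inspected [5].

We study this cost in *community mode estimation*, where an agent samples individuals uniformly with replacement and must name the largest community. The problem was introduced with a fixed sample budget in [2]. Pai, Karamchandani and Nair [1] treated the fixed confidence version under two models. Under *identityless sampling*, the agent sees only community labels, and the optimal asymptotic sample size is known [1, 3, 4]. Under *identity-based sampling*, the agent also learns whether each sample is a repeat, which can reduce the sample size by an arbitrarily large factor [1].

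The second model is justified in [1] on the ground that it needs no identifiers, only a way to compare samples. We ask how many comparisons the improvement needs. Checking a sample against a complete catalogue of a community of size $q$ takes $(q+1)/2$ comparisons on average. But the agent only wants evidence about community sizes, so it might do better by abandoning searches early, or by comparing unidentified samples with each other. We prove that, asymptotically, no such scheme helps.

Equality comparisons have a long history in the partition and plurality problems [6, 7] and in active clustering [8]. They also appear in the second query model of [3]. In those problems, comparisons reveal the classes that are to be recovered or ranked. Here the labels are visible, and comparisons serve to certify that a community has no further members. We know of no earlier bound relating samples to comparisons in this problem.

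Our contributions are as follows.

(i) We prove a non-asymptotic lower bound for every comparison budget (Theorem 3.2). It contains both lower bounds in [1].

(ii) We match it for each fixed instance as $\delta\downarrow0$, by an algorithm that respects the budget on every sample path (Theorems 3.5 and 3.6).

(iii) We evaluate the trade-off (Section 4). If a population grows in fixed proportions, $o(N)$ comparisons per sample give no first-order improvement on the identityless rate. For two communities and $r\ge1/4$, we obtain the optimal rate in closed form.

(iv) We prove an inequality for chromatic polynomials that needs no restriction on the order or degrees of the graph (Lemma 3.3). This is what allows us to handle arbitrary adaptive comparisons with the sharp constant.

## 2. Problem formulation

There are $K\ge2$ communities. An *instance* is a vector $d=(d_1,\dots,d_K)$ of positive integer community sizes with a unique largest entry, whose index is the *mode*. The agent knows $K$, but neither $d$ nor $N=\sum_jd_j$. Put $p_j=d_j/N$, and define $N'$ and $p'$ likewise for an instance $d'$. When analysing a given instance, we label it so that $d_1>d_2\ge\dots\ge d_K$, and write
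$$\Delta=d_1-d_2,\qquad h=\Delta+1 .$$

At each step the agent chooses one of three actions, using its past observations and an independent random seed.

1. *Sample.* An individual is drawn uniformly with replacement, and its community is revealed.
2. *Compare.* The agent picks any two samples drawn so far and is told, without error, whether they are the same individual.
3. *Stop.* The agent announces a community.

Let $\tau$ be the number of samples and $C$ the number of comparisons, with $\tau=\infty$ if the agent never stops. As in [1], an algorithm is *$\delta$-PC* if, on every instance, it stops with a wrong answer with probability at most $\delta$. It *has budget $r$ on $d$* if $\mathbb E_d[C]\le r\,\mathbb E_d[\tau]$.

Budget zero gives identityless sampling, and unrestricted comparisons supply the identity information of [1]. The lower bounds for these two models [1, Lemmas 3.1 and 4.1], the first of which is due to [3], equal $\log(1/(2.4\delta))$ divided by
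$$g^*=(p_1+p_2)\,kl\Big(\frac{p_1}{p_1+p_2},\frac12\Big)\qquad\text{and}\qquad R_\infty=\log\Big(1+\frac hN\Big),$$
respectively. Here $kl$ is the binary relative entropy and logarithms are natural. We call such a denominator a *rate*. The NI-ME algorithm of [1] attains the rate $g^*$. Its IB-CME algorithm is guaranteed the rate $\log(1+\Delta/N)$.

## 3. Mode estimation with a comparison budget

We first define the optimal rate and state the lower bound, and then give an algorithm that matches it. Proofs are in the appendices.

Let $\mathrm{Alt}(d)$ be the set of instances $d'$ whose mode differs from that of $d$ and which satisfy $d'_j\ge d_j$ for all $j$. Let
$$\mathcal W(d,r)=\Big\{w:\ 0\le w_j\le p_j\ \text{ for all }j,\quad \sum_j \frac{d_j+1}{2}\,w_j\le r\Big\},$$
and define
$$R(d,r)=\max_{w\in\mathcal W(d,r)}\ \inf_{d'\in\mathrm{Alt}(d)}\Big\{\mathrm{KL}(p\,\|\,p')+\sum_jw_j\log\frac{d'_j}{d_j}\Big\}.\tag{1}$$
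One may read $w_j$ as the fraction of all samples that come from community $j$ and are checked against its catalogue.

On the simplex $\mathcal U=\{u\in\mathbb R_+^K:\sum_ju_j\le1\}$, put
$$F_d(u)=\inf_{d'\in\mathrm{Alt}(d)}\Big\{\log\frac{N'}N-\sum_ju_j\log\frac{d'_j}{d_j}\Big\}.\tag{2}$$
Since $\mathrm{KL}(p\|p')=\log(N'/N)-\sum_jp_j\log(d'_j/d_j)$, the infimum in (1) equals $F_d(p-w)$.

**Lemma 3.1.** *The function $F_d$ is continuous on $\mathcal U$ and nonincreasing in each coordinate. In particular, the maximum in (1) is attained. The rate $R(d,r)$ is nondecreasing in $r$, equals $g^*$ at $r=0$, and equals $R_\infty$ for $r\ge\sum_jp_j(d_j+1)/2$.*

**Theorem 3.2.** *Let $\delta\in(0,1/2)$ and $r\ge0$. Every $\delta$-PC algorithm that has budget $r$ on an instance $d$ satisfies*
$$\mathbb E_d[\tau]\ \ge\ \frac{\log\big(1/(2.4\delta)\big)}{R(d,r)} .$$

### 3.1 Lower bound interpretation

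Consider the samples from community $j$ when the algorithm stops. Merge those linked by "same" answers into single vertices. Join two vertices by an edge if a comparison between them returned "different". Call the resulting graph $G_j$.

Let $P(G,q)$ be the number of proper $q$-colourings of $G$. The assignments of individuals that agree with the answers are exactly the proper colourings of the graphs $G_j$. Hence, given the seed, the transcript has probability
$$\mathcal L_d=N^{-\tau}\prod_jP(G_j,d_j).\tag{3}$$
To limit the evidence against an enlarged population, we therefore need lower bounds on $P(G,q')/P(G,q)$ for $q'\ge q$.

For a graph with $v$ vertices, the natural guess is $(q'/q)^v$. This is the inequality of the "shameful conjecture" of Bartels and Welsh. Dong [9] proved it for $q\ge v-1$. Fadnavis [10] proved it for claw-free graphs, and for $q$ large relative to the maximum degree. It is false in general: McDiarmid's counterexample is $K_{n,n}$ with $n\ge10$ and $(q,q')=(2,3)$ (see [10]). An agent sampling a community of size two can build this very graph, so we need a substitute.

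Given a proper colouring and two colours $a\ne b$, an *$\{a,b\}$-Kempe chain* is a component of the subgraph induced by the vertices of these two colours. Let $\kappa(G,q)$ be the expected number of Kempe chains in a uniform proper $q$-colouring, summed over unordered pairs of colours.

**Lemma 3.3.** *Let $q'\ge q\ge1$ be integers, and let $G$ be a $q$-colourable graph with $v$ vertices. Then*
$$\log\frac{P(G,q')}{P(G,q)}\ \ge\ \frac{2v+\kappa(G,q)}{q+1}\,\log\frac{q'}q .$$

An edgeless graph has $\kappa=(q-1)v$ and gives equality. The next lemma limits how fast comparisons can reduce the same quantity $2v+\kappa$.

**Lemma 3.4.** *Suppose $\mathbb E_d[\tau]$ and $\mathbb E_d[C]$ are finite. Let $n_j$ and $C_j$ count the samples and comparisons within community $j$, and let $G_j$ have $v_j$ vertices. Then*
$$\mathbb E_d\big[2v_j+\kappa(G_j,d_j)\big]\ \ge\ (d_j+1)\,\mathbb E_d[n_j]-2\,\mathbb E_d[C_j].$$

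Together, the lemmas say that a comparison in a community of size $q$ is worth at most $\frac2{q+1}\log(q'/q)$ nats against size $q'$, on average over the run. This is not true step by step. For instance, a comparison with the last entry of a complete catalogue, after all other entries have failed, is worth $\log(q'-q+1)$ nats.

### 3.2 The CB-CME algorithm

The *Comparison-Budgeted Community Mode Estimation* algorithm tracks an estimate of the optimal allocation, in the manner of [12, 13]. For each instance $s$, fix a maximizer $w^*(s)$ in the definition of $R(s,r)$.

For each community $j$, the algorithm keeps an account of comparison credit and an ordered catalogue of samples known to be distinct. Let $S_j(t)$ be the size of this catalogue after round $t$. To *look up* a sample is to compare it with the entries of its catalogue, in order, until a match occurs. A sample with no match is appended to the catalogue. A sample that is not looked up is *skipped*.

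Let $U_j(t)$ count the skipped samples from community $j$, and put $u_j(t)=(U_j(t)+S_j(t))/t$. Then $u(t)\in\mathcal U$. When $S(t)$ is an instance, define
$$Z(t)=t\,F_{S(t)}\big(u(t)\big)-\sum_j\Big[S_j(t)+\log\big(S_j(t)(S_j(t)+1)\big)\Big].\tag{4}$$

**Algorithm 1 (CB-CME).** Start with empty catalogues and zero balances. In round $t=1,2,\dots$:

1. Let $s=S(t-1)$. Put $b_j=w_j^*(s)(s_j+1)/2$ if $s$ is an instance, and $b_j=0$ otherwise. Add $(1-t^{-1/2})b_j+t^{-1/2}r/K$ to each account $j$.
2. Draw a sample, from community $j$ say. If account $j$ holds at least $s_j$, look the sample up and deduct the number of comparisons made. Otherwise skip it.
3. If $S(t)$ is an instance and $Z(t)\ge\log(1/\delta)$, stop and announce the mode of $S(t)$.

### 3.3 Stopping rule interpretation

Like the statistics in [1], $Z(t)$ is built from a mixture likelihood ratio. Under any vector $d'$ of positive integer sizes, the first $t$ rounds have likelihood
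$$\mathcal L_{d'}(t)=(N')^{-t}\prod_j\Big[(d'_j)^{U_j(t)}\prod_{l=0}^{S_j(t)-1}(d'_j-l)\Big].$$
Let $\theta(s)=\prod_j1/(s_j(s_j+1))$, which is a probability distribution on such vectors. If $S=S(t)$ is an instance and $d'\in\mathrm{Alt}(S)$, then
$$\log\frac{\mathcal L_S(t)}{\mathcal L_{d'}(t)}=t\log\frac{N'}{\sum_jS_j}-\sum_jU_j(t)\log\frac{d'_j}{S_j}-\sum_j\log\binom{d'_j}{S_j}.$$
The bound $\binom nk\le(en/k)^k$ now gives
$$Z(t)\le\log\frac{\theta(S)\,\mathcal L_S(t)}{\mathcal L_{d'}(t)}\qquad\text{for all }d'\in\mathrm{Alt}(S).\tag{5}$$

### 3.4 Correctness and asymptotic optimality

**Theorem 3.5.** *For $r>0$ and $\delta\in(0,1)$, CB-CME is $\delta$-PC. It makes at most $rt$ comparisons in its first $t$ rounds, for every $t$.*

**Theorem 3.6.** *For every fixed instance $d$ and every $r>0$, the stopping time $\tau_\delta$ of CB-CME has finite mean, and*
$$\lim_{\delta\downarrow0}\frac{\mathbb E_d[\tau_\delta]}{\log(1/\delta)}=\frac1{R(d,r)} .$$

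Thus $R(d,r)$ is the optimal rate for every budget, the case $r=0$ being covered by NI-ME [1, Theorem 3.7].

## 4. The price of identity information

We now evaluate the rate. Define
$$r^*=\frac{d_2(d_2+1)}{2N},\qquad \rho=R_\infty-p_2\log\Big(1+\frac h{d_2}\Big).$$
The budget $r^*$ is the average cost, per sample drawn, of looking up every sample from the second largest community.

**Corollary 4.1.** *For every instance and every $r\ge0$,*
$$R(d,r)\le\rho+(R_\infty-\rho)\min\{1,r/r^*\}.\tag{6}$$
*Equality holds if $K=2$ and $r\ge1/4$. For any $K$, the rate $R_\infty$ requires $r\ge r^*$, and the rate $\log(1+\Delta/N)$ guaranteed for IB-CME requires $r\ge(1-1/h-1/d_2)\,r^*$.*

For two communities, therefore, the rate grows linearly on $[1/4,r^*]$ and is flat afterwards. The next result concerns the population scaling used in the experiments of [1].

**Corollary 4.2.** *Fix an instance $d$, and let $r_\omega=o(\omega)$ as the integer $\omega$ tends to infinity. Then $R(\omega d,r_\omega)\to g^*$.*

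Identity information is most valuable in close races, where $R_\infty/g^*$ tends to infinity. With few comparisons, at most a factor of two remains.

**Corollary 4.3.** *Consider a sequence of instances with $\Delta\to\infty$ and $\Delta/d_2\to0$. Both $K$ and $r$ may vary along the sequence.*

*(a) We have*
$$\frac{R(d,r)}{g^*}\le(1+o(1))\Big(2(1-p_2)+\frac{8r}{p_2\Delta}\Big).$$
*In particular, the ratio is at most $2+o(1)$ when $r=o(p_2\Delta)$.*

*(b) If $K=2$, then*
$$\frac{R(d,r)}{g^*}=(1+o(1))\Big(1+\frac{16}{\Delta}\min\Big\{r,\frac N8\Big\}\Big).$$

*(c) The factor $2$ in (a) is sharp. Take $r=1$ and $d=(n^3+n^2,\,n^3,\,1,\dots,1)$ with $n^4$ singleton communities. As $n\to\infty$, we have $r=o(p_2\Delta)$ and $R(d,r)/g^*\to2$.*

By (b), in a close two-way race one comparison replaces about $16/\Delta$ samples. The allocation that proves (c) spends nothing on the two contenders. This quantifies the observation in [1] that repeats in other communities help to separate the top two.

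For a numerical illustration, take the instance $40\cdot(20,18,6,3,3)$ from [1], with $N=2000$. Unrestricted comparisons improve on the identityless rate by a factor of about $37.7$. By (6), the factor is below $1.54$ with one comparison per sample, and below $4.1$ with ten. Matching the guarantee of IB-CME takes more than $127$ comparisons per sample.

## 5. Concluding remarks

Formula (1) gives the exact asymptotic exchange between samples and comparisons. Looking up a well-chosen fraction of the samples is optimal among all adaptive comparison schemes.

The lower bound holds for every $\delta<1/2$, but we have proved it tight only as $\delta\downarrow0$ with the instance fixed. We have not tried to make the optimizations in CB-CME computationally efficient. Finally, our model assumes exact comparisons and no other clue to identity. Noisy answers, and similarity scores of the kind used in [5], would need a separate analysis.

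## Appendix A. Lower bound

### Proof of Lemma 3.1

For $d'\in\mathrm{Alt}(d)$ we have $0\le\log(d'_j/d_j)\le\log N'$. Hence $F_d$ is nonincreasing and at least $-\log N$ on $\mathcal U$. As an infimum of affine functions, it is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous there [15, Theorem 10.2]. So $F_d$ is continuous. The sets $\mathcal W(d,r)$ grow with $r$, so $R$ is nondecreasing.

If $p'_b\ge p'_1$ for some $b\neq 1$, the chain rule gives
$$\mathrm{KL}(p\|p')\ge(p_1+p_b)\,kl\Big(\frac{p_1}{p_1+p_b},\frac12\Big)\ge g^*,$$
since the middle expression decreases in $p_b$ on $(0,p_1]$. The value $g^*$ is approached as $M\to\infty$ by
$$d'=\big(M(d_1+d_2),\ M(d_1+d_2)+1,\ 2Md_3,\dots,2Md_K\big).$$
Thus $R(d,0)=g^*$.

Finally, if $w=p$ is feasible, then $R(d,r)=F_d(0)$. Every alternative has $N'\ge N+h$, with equality for
$$d^\dagger=(d_1,\ d_1+1,\ d_3,\dots,d_K).$$
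Hence $F_d(0)=R_\infty$. ∎

### Proof of Lemma 3.3

Assume $m=q'-q\ge1$, and number the vertices $1,\dots,v$. For a uniform proper $q$-colouring $\chi$, let
$$\pi_i(a)=\mathbb P(\chi_i=a\mid\chi_1,\dots,\chi_{i-1}).$$
The law of the random probability vector $\pi_i$ is invariant under permutations of the colours. Write $H$ for entropy. As usual in entropy counting [11], the chain rule gives
$$\log P(G,q)=\sum_i\mathbb E\,H(\pi_i).\tag{7}$$

**Step 1: merging $m+1$ colourings.** Let $\chi^0,\dots,\chi^m$ be independent copies of $\chi$, with conditional laws $\pi_i^0,\dots,\pi_i^m$. We build a $q'$-colouring $\phi$ one vertex at a time.

At vertex $i$, put $x_c=\pi^c_i(1)$ for $1\le c\le m$, and $X=1+x_1+\dots+x_m$. Go through $c=1,\dots,m$ until an index is selected. If $\chi_i^c=1$, select $c$ with probability
$$\frac1{X-x_1-\dots-x_{c-1}}\le1,$$
using fresh randomness. If $\chi^c_i\ne1$, pass over $c$. (Acceptance rules of this kind are familiar from online rounding [16].) Set $\phi_i=q+c$ if $c$ is selected, and $\phi_i=\chi_i^0$ if no index is selected.

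Each colour class of $\phi$ lies inside a colour class of one of the copies. So $\phi$ is proper.

Condition on all the copies and all the auxiliary randomness at vertices before $i$. The colours $\chi^c_i$ are then independent, with laws $\pi_i^c$. By induction, index $c$ is reached with probability $(X-x_1-\dots-x_{c-1})/X$ and selected with probability $x_c/X$. Thus $\phi_i$ has conditional law
$$\frac1X\big(\pi_i^0(1),\dots,\pi_i^0(q),x_1,\dots,x_m\big),$$
whose entropy is
$$\log X+\frac1X\Big[H(\pi_i^0)+\sum_cx_c\log\frac1{x_c}\Big].$$
Put $\bar H=\mathbb E H(\pi_i)$ and $\psi(x)=x(\log(1/x)-\bar H)$, with $\psi(0)=0$. Since $\pi_i^0$ is independent of $x_1,\dots,x_m$, the mean of this entropy is
$$\bar H+\mathbb E\log X+\sum_c\mathbb E\frac{\psi(x_c)}X.\tag{8}$$

We claim that the last sum is nonnegative. By colour symmetry, $\mathbb Ex_c=1/q$ and $\mathbb E[x_c\log(1/x_c)]=\bar H/q$. Hence $\mathbb E\psi(x_c)=0$. The function $\psi$ is nonnegative below $x^*=e^{-\bar H}$ and nonpositive above it, so
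$$\frac{\psi(x_c)}X\ge\frac{\psi(x_c)}{X-x_c+x^*}.$$
The denominator on the right is independent of $x_c$. The right side therefore has mean zero, which proves the claim.

Now $\log P(G,q')\ge H(\phi)$, and further conditioning only lowers each term in the chain rule for $H(\phi)$. Writing $X_i$ for the variable $X$ at vertex $i$, we obtain from (7) and (8)
$$\log\frac{P(G,q')}{P(G,q)}\ge\sum_i\mathbb E\log X_i.\tag{9}$$

**Step 2: the contribution of one vertex.** Fix $i$. Given $\pi_i$, draw a colour $Y$ from $\pi_i$ and then a level $\ell$ uniformly from $(0,\pi_i(Y))$, as in slice sampling [17]. Let
$$A=\{a:\pi_i(a)>\ell\},\qquad y=\frac{\mathbf 1\{1\in A\}}{|A|}.$$
Given $\pi_i$ and $\ell$, the colour $Y$ is uniform on $A$. Hence $\mathbb E[y\mid\pi_i]=\pi_i(1)$, and $\mathbb Ey=1/q$. Directly from the construction,
$$\mathbb E|A|=1+\mathbb E\sum_{a\ne b}\min\{\pi_i(a),\pi_i(b)\},\tag{10}$$
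where the sum is over ordered pairs. By symmetry, $\mathbb P(1\in A\mid|A|)=|A|/q$.

Let
$$f(z)=\frac{\log(1+z)}z=\int_0^1\frac{ds}{1+sz}.$$
The integral shows that $f$ is convex and that $(1+z)f(z)$ is nondecreasing on $[0,\infty)$. Take independent copies $y_1,\dots,y_m$ of $y$. Two applications of Jensen's inequality give
$$\begin{aligned}\mathbb E\log X_i&\ge\mathbb E\log\Big(1+\sum_cy_c\Big)=m\,\mathbb E\Big[y_1f\Big(\sum_cy_c\Big)\Big]\\&\ge m\,\mathbb E\Big[y_1f\Big(y_1+\frac{m-1}q\Big)\Big]=\frac mq\,\mathbb E f\Big(\frac1{|A|}+\frac{m-1}q\Big).\end{aligned}$$
For $1\le k\le q$ and $z=(m-1)/q$, we have
$$\frac{f(1/k+z)}{f(1/q+z)}\ge\frac{1+1/q+z}{1+1/k+z}\ge\frac{1+1/q}{1+1/k}\ge\frac{k+1}{q+1}.$$
The last step holds because $(k+1)^2/k$ increases for $k\ge1$. Since $(m/q)f(m/q)=\log(q'/q)$, we conclude that
$$\mathbb E\log X_i\ge\frac{1+\mathbb E|A|}{q+1}\log\frac{q'}q.\tag{11}$$

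**Step 3: counting Kempe chains.** For $a\ne b$, let $E_{i,a,b}$ be the event that $\chi_i=a$ and that $i$ is the lowest-numbered vertex of its $\{a,b\}$-chain. Each chain is counted by exactly one such event.

Exchanging $a$ and $b$ on that chain maps $E_{i,a,b}$ injectively into the proper colourings with $\chi_i=b$. It changes none of $\chi_1,\dots,\chi_{i-1}$. Hence
$$\mathbb P(E_{i,a,b}\mid\chi_1,\dots,\chi_{i-1})\le\min\{\pi_i(a),\pi_i(b)\}.$$
Summing over $i,a,b$ gives
$$\kappa(G,q)\le\sum_i\mathbb E\sum_{a\ne b}\min\{\pi_i(a),\pi_i(b)\}.$$
Together with (9), (10) and (11), this proves the lemma. ∎

### Proof of Lemma 3.4

Drop the subscript $j$ and write $q=d_j$. We reduce to two individuals at a time, and then use a fair-coin observation that is standard for the two-colour majority problem (compare [7]).

Fix two individuals $a\ne b$ of the community, sampled $n_a$ and $n_b$ times. Let $\Gamma$ be the evolving graph whose vertices are the samples of $a$ or $b$ drawn so far, and whose edges are the comparisons made between them. Call a comparison *joining* if it connects two components of $\Gamma$.

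Condition on the seed and on the whole infinite sequence of sampled individuals, with $a$ and $b$ replaced by one common symbol. What remains random is a sequence of independent fair choices between $a$ and $b$. The only observations that depend on these choices are the answers on edges of $\Gamma$.

Given also the transcript so far, the choices are uniform subject to those answers. Exchanging $a$ and $b$ on one component of $\Gamma$ preserves all the answers. So each joining comparison returns "different" with conditional probability $1/2$.

At termination, the components of $\Gamma$ correspond to the $\{a,b\}$-chains of $G$ under the true assignment of individuals. If there are $\kappa_{ab}$ of them, then exactly $n_a+n_b-\kappa_{ab}$ comparisons were joining. Let $D_{ab}$ count all comparisons between a sample of $a$ and a sample of $b$. Summing over the steps of the algorithm gives
$$2\,\mathbb E D_{ab}\ge\mathbb E[n_a+n_b-\kappa_{ab}].$$

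Given the final transcript, the true assignment is a uniform proper $q$-colouring of $G$. Summing over unordered pairs, the total number $D$ of "different" answers therefore satisfies
$$2\,\mathbb ED\ge(q-1)\,\mathbb En-\mathbb E\kappa(G,q).$$
There are also at least $n-v$ "same" answers. Hence
$$2\,\mathbb EC\ge(q+1)\,\mathbb En-\mathbb E[2v+\kappa(G,q)].\qquad∎$$

### Proof of Theorem 3.2

We may assume $\mathbb E_d\tau<\infty$. Then the algorithm stops almost surely under $d$, and $\mathbb E_dC<\infty$. Comparisons across communities have known answers and can be ignored.

Fix $d'\in\mathrm{Alt}(d)$. The algorithm announces community 1 with probability at least $1-\delta$ under $d$, and at most $\delta$ under $d'$. The log-sum inequality over terminal transcripts gives
$$\mathbb E_d\log\frac{\mathcal L_d}{\mathcal L_{d'}}\ge kl(1-\delta,\delta)\ge\log\frac1{2.4\delta},\tag{12}$$
where the last numerical inequality is from [14]. As $kl(1-\delta,\delta)>0$, we also have $\mathbb E_d\tau>0$.

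By (3), the left side of (12) equals
$$\mathbb E_d[\tau]\log\frac{N'}N-\sum_j\mathbb E_d\log\frac{P(G_j,d'_j)}{P(G_j,d_j)}.$$
Each logarithm in the sum lies between $0$ and $\tau\log N'$, so it is integrable. Put
$$w_j=\min\Big\{p_j,\ \frac{2\,\mathbb E_dC_j}{(d_j+1)\,\mathbb E_d\tau}\Big\}.$$
The vector $w$ lies in $\mathcal W(d,r)$ and does not depend on $d'$.

Wald's identity gives $\mathbb E_dn_j=p_j\mathbb E_d\tau$. Lemmas 3.3 and 3.4, together with nonnegativity when $w_j=p_j$, then yield
$$\mathbb E_d\log\frac{P(G_j,d'_j)}{P(G_j,d_j)}\ge(p_j-w_j)\,\mathbb E_d[\tau]\log\frac{d'_j}{d_j}.$$
Substituting in (12) and taking the infimum over $d'$, we obtain
$$\log\frac1{2.4\delta}\le\mathbb E_d[\tau]\,F_d(p-w)\le\mathbb E_d[\tau]\,R(d,r).\qquad∎$$

## Appendix B. The CB-CME algorithm

### Proof of Theorem 3.5

The accounts receive at most $r$ in total per round, and no balance becomes negative. This proves the claim about comparisons.

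Under the true instance $d$, the process $\sum_s\theta(s)\mathcal L_s(t)/\mathcal L_d(t)$ is a nonnegative supermartingale with initial value $1$. Suppose the algorithm stops in round $t$ with a wrong answer. Since $d\ge S(t)$ coordinatewise, we have $d\in\mathrm{Alt}(S(t))$. By (5), the supermartingale is then at least $1/\delta$. Ville's maximal inequality bounds the probability that this ever happens by $\delta$. ∎

### Proof of Theorem 3.6

Let the algorithm run without stopping. The resulting process does not depend on $\delta$. Write $w=w^*(d)$, $R=R(d,r)\ge g^*>0$ and $c_j=(d_j+1)/2$. For community $j$, let $N_j(t)$, $M_j(t)$ and $B_j(t)$ be the number of samples, the number of look-ups and the total credit received through round $t$.

At the $k$-th look-up in community $j$, list its individuals with the catalogued ones first, in catalogue order, and the others in a fixed order. Let $\xi_{j,k}$ be the position of the sampled individual. The decision to look up depends only on the past and the community label. So $\xi_{j,1},\xi_{j,2},\dots$ are independent and uniform on $\{1,\dots,d_j\}$, with mean $c_j$.

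The $k$-th look-up costs at most $\xi_{j,k}$. Consequently, if a sample from community $j$ is skipped in round $s$, then
$$\sum_{k\le M_j(s)}\xi_{j,k}\ge B_j(s)-d_j.\tag{13}$$

**Step 1: the catalogues fill.** Let $T_0$ be the first round with $S(T_0)=d$. We always have $B_j(s)\ge r\sqrt s/K$. If a sample from community $j$ is skipped during $(t/2,t]$, then (13) gives
$$M_j(t)\ge \frac{r\sqrt{t/2}}{Kd_j}-1.$$
Otherwise every sample from community $j$ in that interval is looked up. Thus, for some constant $\gamma>0$ and all large $t$, we have $M_j(t)\ge\gamma\sqrt t$ except with probability exponentially small in $t$.

An incomplete catalogue grows whenever $\xi_{j,k}=d_j$. A binomial tail bound now gives $\mathbb P(T_0>t)\le e^{-\gamma'\sqrt t}$ for some $\gamma'>0$ and all large $t$.

**Step 2: the allocation is tracked.** Fix $\eta\in(0,1)$. Let $\mathcal E_t$ be the event that $T_0\le\eta t$ and that, for all $j$ and all $s\le t$,
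$$|N_j(s)-p_js|\le\eta t,\qquad\sum_{k\le s}\xi_{j,k}\le c_js+\eta t.$$
Step 1, Hoeffding's inequality and a union bound give $\sum_t\mathbb P(\mathcal E_t^c)<\infty$.

Work on $\mathcal E_t$. In each round $i>T_0$, account $j$ receives at least $(1-i^{-1/2})c_jw_j$. Since $c_jw_j\le r$,
$$B_j(s)\ge c_jw_js-r\eta t-2r\sqrt t\qquad(s\le t).$$
Let $s$ be the last round up to $t$ in which a sample from community $j$ was skipped, with $s=0$ if there is none. Using (13) and $c_j\ge1$,
$$M_j(s)\ge w_js-(r+1)\eta t-2r\sqrt t-d_j,$$
which is trivially true when $s=0$. Also,
$$M_j(t)-M_j(s)=N_j(t)-N_j(s)\ge w_j(t-s)-2\eta t.$$
Since $t\,u_j(t)=N_j(t)-M_j(t)+d_j$, it follows that for all large $t$,
$$u_j(t)\le p_j-w_j+(r+5)\eta\qquad\text{on }\mathcal E_t.\tag{14}$$

**Step 3: the stopping time.** Fix $\varepsilon\in(0,R/2)$. Let $\tilde u$ be the coordinatewise minimum of $u(t)$ and $p-w$. By monotonicity, $F_d(\tilde u)\ge R$. By (14), $\tilde u$ is within $(r+5)\eta$ of $u(t)$ in each coordinate.

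Since $F_d$ is uniformly continuous on $\mathcal U$, we can choose $\eta$ so that $F_d(u(t))\ge R-\varepsilon$ on $\mathcal E_t$ for all large $t$. By (4), there is then a $t_0$, independent of $\delta$, such that $Z(t)\ge(R-2\varepsilon)t$ on $\mathcal E_t$ for all $t\ge t_0$. Therefore
$$\mathbb E_d[\tau_\delta]\le t_0+1+\frac{\log(1/\delta)}{R-2\varepsilon}+\sum_t\mathbb P(\mathcal E_t^c).$$
Divide by $\log(1/\delta)$, let $\delta\downarrow0$, and then let $\varepsilon\downarrow0$. The upper limit is at most $1/R$. Theorems 3.2 and 3.5 give the matching lower limit. ∎

## Appendix C. The price of identity information

### Proof of Corollary 4.1

Use the alternative $d^\dagger$ from the proof of Lemma 3.1. Its value in (1) is $\rho+w_2\log(1+h/d_2)$. Every feasible $w$ has $w_2\le p_2\min\{1,r/r^*\}$. This proves (6), and shows that $R(d,r)<R_\infty$ for $r<r^*$.

If $r<r^*$ and $R(d,r)\ge\log(1+\Delta/N)$, then (6) gives
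$$\Big(1-\frac r{r^*}\Big)p_2\log\Big(1+\frac h{d_2}\Big)\le\log\frac{N+h}{N+\Delta}\le\frac1N.$$
Using $\log(1+x)\ge x/(1+x)$, we get $1-r/r^*\le1/h+1/d_2$.

Now let $K=2$ and $r\ge1/4$. Choose $w_1=0$ and $w_2=\min\{p_2,\,2r/(d_2+1)\}$, so that $w_2\ge1/(2N)$. It suffices to show that $d^\dagger$ attains the infimum in (1).

The alternatives are the pairs $(x,y)$ with $x\ge d_1$ and $y\ge x+1$. Up to a constant, the objective is
$$\Phi(x,y)=\log(x+y)-p_1\log x-(p_2-w_2)\log y.$$
It increases in $y$, since $y/(x+y)>1/2>p_2$. Along $y=x+1$,
$$(x+1)\frac d{dx}\Phi(x,x+1)=w_2-\Big[\frac{p_1-1/2}x+\frac1{2x(2x+1)}\Big].$$
The bracket decreases in $x$. At $x=d_1$ it equals $1/N-1/(2d_1+1)$, which is at most $1/(2N)$. So the derivative is nonnegative, and the minimum is at $(d_1,d_1+1)$. ∎

### Proof of Corollary 4.2

Every $w\in\mathcal W(\omega d,r_\omega)$ has $\sum_jw_j\le2r_\omega/\omega$. For fixed $d'\in\mathrm{Alt}(d)$, the alternative $\omega d'$ gives
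$$g^*\le R(\omega d,r_\omega)\le\mathrm{KL}(p\|p')+\frac{2r_\omega}\omega\max_j\log\frac{d'_j}{d_j}.$$
Let $\omega\to\infty$, and then take the infimum over $d'$ using Lemma 3.1. ∎

### Proof of Corollary 4.3

Put $\varepsilon=\Delta/d_2$, so that $h/d_2\sim\varepsilon\to0$. Uniformly in $p_2$, we have $g^*\sim p_2\varepsilon^2/4$, and
$$\rho=\int_0^{h/d_2}\frac{p_2(1-p_2)s}{(1+s)(1+p_2s)}\,ds\sim\frac{p_2(1-p_2)\varepsilon^2}2,\qquad\frac{R_\infty-\rho}{r^*}\sim\frac{2\varepsilon}{d_2}.$$
Part (a) follows from (6).

If $K=2$, then $p_2\to1/2$ and $r^*\sim N/8$. For $r\ge1/4$, part (b) follows from equality in (6). For $r<1/4$, it follows from (a) and $R(d,r)\ge g^*$.

For (c), we have $p_2\sim1/n$ and $p_2\Delta\sim n$. Thus $\rho/g^*\to2$, and by (a) it suffices to prove $R(d,1)\ge\rho$.

Take $w_1=w_2=0$, and $w_j=p_j$ for the $k=n^4$ singleton communities. This is feasible for $r=1$, and the objective in (1) becomes
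$$\log\frac{N'}N-p_1\log\frac{d'_1}{d_1}-p_2\log\frac{d'_2}{d_2}.$$
If the mode of $d'$ is some $b\ge3$, exchanging $d'_b$ and $d'_2$ lowers the objective and stays within $\mathrm{Alt}(d)$. Once the mode is 2, resetting every $d'_j$ with $j\ge3$ to 1 cannot raise the objective. It remains to minimize
$$\Psi(x,y)=\log(x+y+k)-p_1\log x-p_2\log y\qquad(x\ge d_1,\ y\ge x+1).$$
This function increases in $y$, since $(x+y+k)/y\le2+k/d_2\le1/p_2$. Along $y=x+1$,
$$(2x+1+k)\frac d{dx}\Psi(x,x+1)=2-p_1\frac{2x+1+k}x-p_2\frac{2x+1+k}{x+1}.$$
The right side is nondecreasing in $x$, because $k\ge1$. At $x=d_1$ it equals
$$2-\frac{N+h}N\Big(2-\frac h{d_1+1}\Big),$$
which is nonnegative because $N+h\ge2(d_1+1)$. So the infimum is attained at $d^\dagger$, where the objective equals $\rho$. ∎
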